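# Can a Longer Horizon Make Offline RL with Linear Function Approximation Easier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning can require a number of samples exponential in the horizon $H$, even when every policy has a $Q$-function linear in $d$ given features and the data cover all feature directions. The standard hard instances change from one time step to the next. Many environments do not, and it is unclear what the lower bound says about them.

We study time-homogeneous MDPs under the same two assumptions and find that the minimax sample complexity is *not monotone in the horizon*. With coverage within a fixed factor $K>1$ of the best possible, it is $\Theta(d)^H$ for $H\le d$ and $\Theta(H/d)^d$ for $H>d$, up to polynomial factors. This holds both for evaluating a possibly time-dependent policy and for finding a near-optimal one. Extending the horizon from $d$ to $d+1$ therefore lowers the sample complexity from $d^{(1+o(1))d}$ to $2^{\Theta(d)}$. For evaluating stationary policies, the drop survives misspecification and is attained by a convex program.

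## 1 Introduction

Offline reinforcement learning (RL) evaluates and optimizes policies from previously logged transitions. With function approximation, the usual method fits the value function at each step to the one fitted at the next step. An error made late in the episode can then be magnified at every earlier step.

Wang, Foster and Kakade (2020) proved that no method avoids this. Even if every policy has a linear $Q$-function and the feature covariance is perfectly conditioned, policy evaluation can require $\Omega((d/2)^H)$ samples. Their theorem is commonly read as saying that each additional step multiplies the cost of learning.

Their main instance is almost time-homogeneous. The transitions, features and data distribution are the same at every level. Only the rewards change: at one unobserved state, the reward at level $h$ is proportional to $(d/2)^{(H-h)/2}$. This schedule is what keeps the $Q$-functions linear. Many environments have a time limit but no such schedule. Appending $h$ to the state does not transfer the lower bound to them, since linearity would then be needed at every state for every number of remaining steps. We therefore ask:

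> **If the environment does not change over time, does a longer horizon still make offline RL harder?**

**Our Contributions.** It does until the horizon equals the feature dimension. One step later, the problem becomes much easier. The following statement summarizes Theorems 4.1 and 5.2.

**Theorem 1.1 (Informal).** *Fix $K>1$. Consider time-homogeneous MDPs in which every policy has linear $Q$-functions, with data whose feature covariance has eigenvalues at least $1/(Kd)$. Up to factors polynomial in $d$, $H$ and $\log(1/\varepsilon)$, the minimax sample complexity of both policy evaluation and policy optimization at accuracy $\varepsilon$ is*
$$
\frac{\Theta(d)^H}{\varepsilon^2}\quad\text{if } H\le d,
\qquad\qquad
\frac{\Theta(H/d)^d}{\varepsilon^2}\quad\text{if } H>d .
$$

For fixed $\varepsilon$ and large $d$, horizon $d$ is thus harder than every horizon from $d+1$ to a constant multiple of $d^2$. This is possible because a longer horizon places more functions under the realizability assumption. While there are at most $d$ of them, the features can hold a clock that imitates the reward schedule above. Once there are $d+1$, they are linearly dependent, and time-homogeneity propagates the dependence forever.

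We note four further points.

- The non-monotonicity also occurs under the exact coverage condition $K=1$ of Wang et al. Their bound $(d/2)^H$ remains valid for $H\le d/2$, yet $2^{O(d)}$ samples suffice at $H=d+1$.
- Exact linearity is not needed. For $K=2$ and a stationary policy, misspecification can be amplified by $d^{d/2}$ at $H=d$, even with infinite data. At $H=d+1$, a convex program amplifies it by only $2^{O(d)}$.
- Least-Squares Policy Evaluation (LSPE) does not benefit. Its variance can grow as $d^H$ at every horizon.
- Wang et al. prove exponential lower bounds under both all-policy and single-policy realizability. Here these assumptions separate. If only a time-dependent target policy is realizable, that policy can supply the clock, and the exponential dependence on $H$ returns.

## 2 Related Work

**Existing Algorithms and Analysis.** Time-homogeneous offline RL has polynomial sample complexity in tabular models (Ren et al., 2021) and under Bellman completeness (Duan and Wang, 2020). Under realizability alone, Perdomo et al. (2022), Amortila et al. (2026) and Li and Jiang (2026) analyze linear estimators through the dynamics induced on the features. Those dynamics can be unstable under our assumptions, and our estimators are nonlinear.

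With all-policy realizability, Tkachuk et al. (2024, 2025) and Zheng (2026) obtain polynomial guarantees from complete trajectories of one behavior policy. We have only single transitions from an arbitrary well-conditioned distribution. De Asis et al. (2020) study temporal-difference learning of fixed-horizon values in time-homogeneous MDPs.

**Hardness Results.** The closest work is Wang et al. (2020), whose amplifying state we reuse in our first instance. In the discounted setting, Amortila et al. (2020) show that even infinite data may not suffice; see also Zanette (2021), Chen et al. (2021) and Foster et al. (2022). Discounted realizability constrains one function per policy rather than $H$, so these results do not address our question. Our second instance uses a chain of weakly coupled states, in the spirit of Tsiamis and Pappas (2021).

**Invariant Subspaces in RL.** The role of Krylov and invariant subspaces in value approximation is classical (Petrik, 2007; Parr et al., 2008; Ghosh and Bellemare, 2020). Those works use such subspaces to choose features. Here an invariant subspace is hidden inside the given features, and the learner does not know it.

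We also use two existing ideas. Weisz et al. (2023) observed that all-policy realizability makes transitions linear into states where the action matters. From the theory of exponential dichotomies (Coppel, 1978) we take the principle that boundedness controls the expanding modes of an approximate orbit.

## 3 The Time-Homogeneous Offline RL Problem

**Episodic Reinforcement Learning.** An MDP has finite state and action spaces $\mathcal S,\mathcal A$ of arbitrary size, an initial state $s_1$, and a transition kernel $P$. Its reward distributions lie in $[-1,1]$ and have means $r(s,a)$. Neither transitions nor rewards depend on the time step. A *decision rule* is a map $\sigma:\mathcal S\to\Delta(\mathcal A)$. A *policy* is a sequence $\pi=(\pi_1,\dots,\pi_H)$ of decision rules, and it is *stationary* if they are all equal.

**Value Functions.** Write $f(s,\sigma)=\mathbb E_{a\sim\sigma(s)}f(s,a)$ and $(Pv)(s,a)=\mathbb E_{s'\sim P(s,a)}v(s')$. Then
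$$
Q_H^\pi=r,\qquad Q_h^\pi=r+P\big[Q_{h+1}^\pi(\cdot,\pi_{h+1})\big],\qquad V^\pi=Q_1^\pi(s_1,\pi_1).
$$
We set $Q^\pi_{H+1}=0$.

**Linear Function Approximation.** Given $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, let $\mathcal F=\{\phi^\top\theta:\theta\in\mathbb R^d\}$.

**Assumption 1 (Realizability).** $Q_h^\pi\in\mathcal F$ for every policy $\pi$ and every $h\in[H]$.

**Offline Reinforcement Learning.** The learner knows $\mathcal S,\mathcal A,\phi,s_1$ and $H$. It receives $N$ independent tuples $(s^i,a^i,r^i,\bar s^i)$. Here $(s^i,a^i)\sim\mu$, and the reward $r^i$ and next state $\bar s^i$ are drawn from the MDP.

**Assumption 2 (Coverage).** $\|\phi(s,a)\|_2\le1$ for all $(s,a)$, and $\mathbb E_\mu[\phi\phi^\top]\succeq I/(Kd)$, where $K\ge1$.

In *evaluation*, the learner must estimate $V^\pi$ within $\varepsilon$ for a given $\pi$. In *optimization*, it must return a policy whose value is within $\varepsilon$ of the best. Let $N^\star$ be the least $N$ for which some learner succeeds with probability $0.9$ on every instance satisfying Assumptions 1 and 2. All our bounds on $N^\star$ hold for both tasks.

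**Notation.** We assume $d\ge2$ and $0<\varepsilon\le1/6$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. The letter $C$ denotes a constant that depends only on $K$ and may change from line to line.

## 4 The Lower Bounds: Features Can Hold a Clock

**Theorem 4.1.** *For every $K\ge1$,*
$$
N^\star\ \ge\ \frac1{60\,\varepsilon^2}\cdot
\begin{cases}
(Kd-H+1)^H & \text{if } H\le d,\\[3pt]
\big(1+(\sqrt K-1)H/d\big)^{d-3} & \text{if } H>d .
\end{cases}
$$

The following variants are proved in Appendix A.

**Remark 1 (Exact coverage).** For $K=1$ and $H>d\ge6$, the second expression can be replaced by $(1+0.8H/d)^{\lfloor d/2\rfloor-3}$.

**Remark 2 (Misspecification).** Let $H\le d$, and suppose the $Q$-functions are only within $\eta$ of $\mathcal F$ in the supremum norm. For sufficiently small $\eta$, an evaluation error of $(Kd-H+1)^{H/2}\eta$ is unavoidable at any sample size.

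**Remark 3 (The policy as a clock).** If only the target policy is required to have linear $Q$-functions, and it may depend on time, then evaluation needs $(Kd-1)^H/(60\varepsilon^2)$ samples for every $H$.

**Remark 4 (LSPE).** For every $H$, there is an instance satisfying Assumptions 1 and 2 on which LSPE has variance at least $(Kd)^H/N$.

### 4.1 Proof of Theorem 4.1: The Reduction

Each instance is a pair of Markov reward processes indexed by a sign $\xi\in\{+,-\}$. Each has a start state and an absorbing state $o$ with zero feature. Rewards that we do not mention are zero. Let $g_k(s)$ be the expected reward received $k$ steps after being in $s$.

To obtain an MDP, give every state two identical actions, and add an initial state $s_1$ to which nothing leads. At $s_1$, action $a_1$ copies the feature, reward and transition of the start state, and action $a_2$ copies those of $o$. For every policy, $Q_h^\pi=\sum_{k=0}^{H-h}g_k$. Hence Assumption 1 holds if $g_0,\dots,g_{H-1}$ are linear.

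We will arrange two properties.

1. The start state has value $\xi v$, with $v\ge3\varepsilon$.
2. A sample can be simulated, without knowing $\xi$, from two tosses of a $\pm1$ coin with mean $\xi\tau$, where $\tau\le1/2$.

By the first property, an $\varepsilon$-accurate value of the policy that plays $a_1$ reveals $\xi$. So does an $\varepsilon$-optimal policy: it plays $a_1$ with probability at least $2/3$ if $\xi=+$, and at most $1/3$ otherwise.

The two coins have Kullback–Leibler divergence $\tau\log\frac{1+\tau}{1-\tau}\le4\tau^2$. A successful learner therefore has $0.8\le\sqrt{4N\tau^2}$ by Pinsker's inequality, that is,
$$
N\ge0.16/\tau^2. \tag{1}
$$

### 4.2 The Instance for $H\le d$

Let $q=d-H+1$ and $L=\sqrt{Kd-H+1}\ge\sqrt q$. For $0\le k<H$, let $t_k=\xi tL^k$, where $t>0$ is chosen so that $\sum_k|t_k|=3\varepsilon$.

**States, Transitions and Rewards.**

- There are clock states $c_j^\pm$ for $j\in[H-1]$. For $j\ge2$, state $c_j^\pm$ moves to $c_{j-1}^\pm$. State $c_1^\pm$ pays $\pm1$ and moves to $o$.
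- The start state $x$ pays $t_0$. It moves to $c_j^\xi$ with probability $|t_j|$ for each $j\in[H-1]$, and to $o$ otherwise.
- For $H\le i\le d$, state $y_i$ pays a $\pm1$ reward with mean $t_0/L$ and moves to $x$.

**Feature Mapping.** We set
$$
\phi(c_j^\pm)=\pm e_j,\qquad \phi(x)=\frac1{\sqrt q}\sum_{i=H}^d e_i,\qquad \phi(y_i)=\frac{\sqrt q}{L}e_i .
$$

**Verifying Assumption 1.** For $0\le k<H$,
$$
g_k(c_j^\pm)=\pm\mathbf 1\{j=k+1\},\qquad g_k(x)=t_k,\qquad g_k(y_i)=t_k/L .
$$
Thus $g_k=\phi^\top\theta_k$ with $\theta_k=\mathbf 1\{k\le H-2\}\,e_{k+1}+t_k\phi(x)$.

**The Data Distribution.** Give mass $1/(Kd)$ to each $c_j^+$ and mass $L^2/(qKd)$ to each $y_i$. The masses sum to one, and the covariance is $I/(Kd)$.

**The Lower Bound.** The value of $x$ is $3\xi\varepsilon$. Among the observations, only the rewards at the $y_i$ depend on $\xi$. So (1) applies with $\tau=t/L\le3\varepsilon L^{-H}$, which proves the first case.

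### 4.3 The Instance for $H>d$

Now there are too few coordinates to count every step, so we slow the clock down. Let
$$
n=\lfloor d/2\rfloor,\qquad p=d/H,\qquad \alpha=K^{-1/2},\qquad L=1+(\sqrt K-1)/p,
$$
and let $t_j=\xi(6\varepsilon/H)L^{j-n}$ for $j\in[n]$. We say that a state *mixes* other states if its reward and transition distributions are the corresponding mixtures of theirs. Each $g_k$ is then the same mixture.

**States, Transitions and Rewards.**

- There are clock states $c_j^\pm$ for $j\in[n]$. For $j\ge2$, state $c_j^\pm$ moves to $c_{j-1}^\pm$ with probability $p$ and otherwise stays. State $c_1^\pm$ is absorbing and pays $\pm1$ at every step.
- For $j\in[n]$, state $x_j$ mixes $c_j^+$ and $c_j^-$ with weights $(1+t_j)/2$ and $(1-t_j)/2$. The start state is $x_n$.
- For $j\in[n]$, state $y_j$ mixes $c_j^+$ and $o$ with weights $\alpha$ and $1-\alpha$. State $y_{n+1}$ mixes $x_1$ and $o$ with the same weights.
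- For $2\le j\le n$, state $y_{n+j}$ moves to $x_j$ with probability $\alpha(1-p)$. It moves to $x_{j-1}$ with the remaining probability, which equals $\alpha pL$.
- If $d$ is odd, state $y_d$ moves to $o$.

**Feature Mapping.** We set $\phi(c_j^\pm)=\pm e_j$, $\phi(x_j)=e_{n+j}$ and $\phi(y_i)=\alpha e_i$.

**Verifying Assumption 1.** Let $u_k(j)=g_k(c_j^+)$ and $\theta_k=\sum_{j=1}^n u_k(j)(e_j+t_je_{n+j})$. The identity $g_k=\phi^\top\theta_k$ is immediate except at $y_{n+j}$ for $2\le j\le n$. There both sides vanish for $k=0$, and
$$
g_{k+1}(y_{n+j})=\alpha(1-p)t_ju_k(j)+\alpha pL\,t_{j-1}u_k(j-1)=\alpha t_ju_{k+1}(j).
$$

**The Data Distribution.** Let $\mu$ be uniform on $y_1,\dots,y_d$. The covariance is $I/(Kd)$.

**The Lower Bound.** The clock reaches $c_1^+$ from $c_n^+$ in expected time $(n-1)/p\le H/2$. Hence $\sum_{k<H}u_k(n)\ge H/2$, and $x_n$ has value $\xi v$ with $v\ge3\varepsilon$. Only samples from $y_{n+1}$ depend on $\xi$, so (1) applies with $\tau=|t_1|$. Since $H\ge3$ and $2n-2\ge d-3$, the second case follows. ∎

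**Remark 5.** The first instance stretches one direction by $L$ at every step and stops when its clock runs out. It cannot be continued: $g_H(x)=0$ while $g_H(y_i)=t_{H-1}$, so $g_H$ is not linear. The second instance is realizable at every horizon, but it spends two new coordinates on each factor of $L$.

## 5 Upper Bounds: Realizability for $d+1$ Steps Limits the Amplification

We first show that for $H>d$, some subspace of $\mathcal F$ is closed under Bellman backups. The last claim below is an exact form of the observation of Weisz et al. (2023).

**Lemma 5.1.** *Suppose $H>d$ and Assumption 1 holds. There is a subspace $U\subseteq\mathcal F$ containing $r$ such that $P[f(\cdot,\sigma)]\in U$ for all $f\in U$ and all decision rules $\sigma$. Moreover, if $f\in U$ and $w:\mathcal S\to\mathbb R$ vanishes wherever $f(s,\cdot)$ is constant, then $Pw\in U$.*

*Proof.* Let $U_k$ be the span of all $Q$-functions with at most $k$ steps remaining. Then $\{0\}=U_0\subseteq\dots\subseteq U_{d+1}\subseteq\mathcal F$, so $U_k=U_{k+1}$ for some $k\le d$. Take $U=U_k$, which contains $r\in U_1$. For each generator $Q$ of $U_k$, we have $r+P[Q(\cdot,\sigma)]\in U_{k+1}=U$. This proves invariance.

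Now suppose $f\in U$ and $f(s,a)\ne f(s,a')$. Take two rules that choose $a$ and $a'$ at $s$ and agree elsewhere. Subtracting their backups shows that $P\mathbf 1_s\in U$. Finally, $w$ is a linear combination of such indicators. ∎

**Notation.** Let $\hat\Lambda$ be the empirical feature covariance, and equip $\mathcal F$ with the Euclidean norm $\|f\|^2=\frac1N\sum_if(s^i,a^i)^2$. Write $\hat r$, $\hat Pv$ and $\Pi g$ for the least-squares fits in $\mathcal F$ of the labels $r^i$, $v(\bar s^i)$ and $g(s^i,a^i)$, respectively.

Fix any decision rule $b$, and put $Tf=P[f(\cdot,b)]$ and $\hat Tf=\hat P[f(\cdot,b)]$. Define
$$
(G_hf)(s)=\begin{cases}f(s,\pi_h)-f(s,b)&\text{for evaluation of }\pi,\\ \max_af(s,a)-f(s,b)&\text{for optimization.}\end{cases}
$$
Let $\operatorname{med}(x,y)$ be the median of $x$, $y$ and $0$. Let $\mathcal W$ consist of the functions $f(\cdot,b)$ and $\operatorname{med}(G_hf,G_hf')$, where $h\in[H]$ and $f,f'\in\mathcal F$ have supremum norm at most one.

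> **Algorithm 1 (Consistent realizable model).**
> 1. Set $\beta=C_0d\sqrt{\log(HN)/N}$, for a sufficiently large absolute constant $C_0$.
> 2. Call an MDP $(P',r')$ *consistent* if it satisfies Assumption 1, $\|\Pi r'-\hat r\|\le\beta$, and $\|\Pi P'w-\hat Pw\|\le\beta$ for all $w\in\mathcal W$.
> 3. Choose any consistent MDP. Return the value of $\pi$ in it, or a policy greedy for its optimal $Q$-functions.

The output is arbitrary if $\hat\Lambda$ is singular or no MDP is consistent. The next two theorems are proved in Appendix B.

**Theorem 5.2.** *If $H>d$, Algorithm 1 shows that*
$$
N^\star\le\Big(\frac{CH}{d}\Big)^{d}\cdot\frac{H^{10}\log(H/\varepsilon)}{\varepsilon^2}.
$$
*For every $H$, backward least squares gives the standard bound $N^\star\le(2Kd)^H\operatorname{poly}(d,H)/\varepsilon^2$.*

**Remark 6.** Lemma 5.1 alone does not explain the drop. The operator $\hat T$ can have norm of order $\sqrt d$, so a step-by-step analysis already loses $d^{d/2}$ in the first $d$ steps. However, its *Frobenius* norm is also $O(\sqrt d)$, so its minors are at most $C^d$. We show that errors which stay bounded for all time are controlled by these minors.

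**Misspecification and Computation.** For a stationary policy, boundedness can be imposed directly, by continuing the backups past the horizon. Take $b$ to be the decision rule of $\pi$.

> **Algorithm 2 (Bounded backups past the horizon).**
> 1. Set $\omega=d/H$ and $J=H+\lceil\log N/\log(1+\omega)\rceil$.
> 2. Minimize $\zeta$ over $f_0,\dots,f_J\in\mathcal F$, subject to $\|f_k\|\le1$ for all $k$, $\|f_0-\hat r\|\le\zeta$, and $\|f_{k+1}-\hat Tf_k\|\le\zeta(1+\omega)^k$ for $k<J$.
> 3. Return $\hat V=\sum_{k<H}f_k(s_1,b)$.

This is a second-order cone program of size polynomial in $d$, $H$ and $\log N$.

**Theorem 5.3.** *Let $H>d$, let $\pi$ be stationary, and suppose Assumption 2 holds. In place of Assumption 1, suppose that each $Q_h^\pi$ is within an unknown distance $\eta$ of $\mathcal F$ in the supremum norm. If $N\ge Cd\log(2d)$, then with probability $0.9$,*
$$
|\hat V-V^\pi|\le H\Big(\frac{CH}d\Big)^{2d}\eta+H\Big(\frac{CH}d\Big)^{d}\sqrt{\frac{\log(HN)}N}.
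$$

For $H=O(d)$ both amplification factors are $2^{O(d)}$, in contrast with Remark 2.

## 6 Conclusion

In a time-homogeneous environment, the amplification discovered by Wang et al. can be sustained for about $d$ steps and no longer. Beyond that point, realizability forces a hidden invariant subspace, and the sample complexity first falls and then grows polynomially in $H$.

Our bounds match up to constants in the base and polynomial factors when $K>1$. We have not determined those constants. Algorithm 1 is not computationally efficient, while Algorithm 2 covers only stationary policies and has a larger exponent. Whether a polynomial-time algorithm attains Theorem 5.2 remains open.

## References

- P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- P. Amortila, N. Jiang, T. Xie (2020). A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075.
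- L. Chen, B. Scherrer, P. Bartlett (2021). Infinite-horizon offline reinforcement learning with linear function approximation: Curse of dimensionality and algorithm. arXiv:2103.09847.
- W. Coppel (1978). *Dichotomies in Stability Theory*. Springer.
- K. De Asis, A. Chan, S. Pitis, R. Sutton, D. Graves (2020). Fixed-horizon temporal difference methods for stable reinforcement learning. AAAI.
- Y. Duan, M. Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
- D. Ghosh, M. Bellemare (2020). Representations for stable off-policy reinforcement learning. ICML.
- X. Li, N. Jiang (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
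- R. Parr, L. Li, G. Taylor, C. Painter-Wakefield, M. Littman (2008). An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. ICML.
- J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- M. Petrik (2007). An analysis of Laplacian methods for value function approximation in MDPs. IJCAI.
- T. Ren, J. Li, B. Dai, S. Du, S. Sanghavi (2021). Nearly horizon-free offline reinforcement learning. arXiv:2103.14077.
- V. Tkachuk, Cs. Szepesvári, X. Tan (2025). Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494.
- V. Tkachuk, G. Weisz, Cs. Szepesvári (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.
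- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- A. Tsiamis, G. Pappas (2021). Linear systems can be hard to learn. CDC.
- R. Wang, D. P. Foster, S. Kakade (2020). What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895.
- G. Weisz, A. György, Cs. Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS.
- A. Zanette (2021). Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. ICML.
- Z. Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

## Appendix A: Variants of the Hard Instances

**Proof of Remark 1.** Use Section 4.3 with dimension $d_0=\lfloor d/2\rfloor$ and coverage parameter $d/d_0\ge2$. Split each $y_i$ into equally weighted copies with features $\phi(y_i)\pm\sqrt{1-d_0/d}\,e_j$, for $d_0<j\le d$. The covariance becomes $I/d$, and the same $\theta_k$ still work. Finally, $L\ge1+(\sqrt2-1)H/d_0\ge1+0.8H/d$. ∎

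**Proof of Remark 2.** In Section 4.2, take $\eta\le L^{-H}/H$ and $t_k=\xi\eta L^{k+1}$, so that $\sum_k|t_k|\le1$. Replace the rewards at the $y_i$ by fair coins. This changes the $Q$-functions by $\eta$ at the $y_i$ and nowhere else. The data no longer depend on $\xi$, while $x$ has value $\xi v$ with $v\ge L^H\eta$. For one of the two signs, any estimate errs by at least $L^H\eta$ with probability at least $1/2$. ∎

**Proof of Remark 3.** Modify Section 4.2 by taking $q=d-1$ and $L=\sqrt{Kd-1}$, and using coordinates $2,\dots,d$ for $x$ and the $y_i$. Replace the clock by two states $c^\pm$ that lead to $o$. At $c^\pm$, action $a_1$ has feature $\pm e_1$ and reward $\pm1$, while $a_2$ has zero feature and reward. State $x$ pays $t_0$ and moves to $c^\xi$. The pair $(c^+,a_1)$ has data mass $1/(Kd)$, so the covariance is again $I/(Kd)$.

Let $\pi$ play $a_1$ at $s_1$. At $c^\pm$ with $k<H$ steps remaining, let it play $a_1$ with probability $|t_1+\dots+t_k|$, which does not depend on $\xi$. With $k+1$ steps remaining, $Q^\pi$ equals $t_0+\dots+t_k$ at $x$, and $1/L$ times this at each $y_i$. It is therefore linear, with parameter $e_1+(t_0+\dots+t_k)\phi(x)$. Apply (1) as before. ∎

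**Proof of Remark 4.** Use the features of Section 4.2 with no clock, $q=d$ and $L=\sqrt{Kd}$. Let $y_1,\dots,y_d$ pay fair coins and move to $x$, and let $x$ move to $o$ with zero reward. Take $\mu$ uniform on the $y_i$. All $Q$-functions vanish.

Unregularized LSPE is defined when each $y_i$ is sampled $N_i\ge1$ times. If $\bar r_i$ is the average reward observed there, LSPE satisfies $\hat Q_h(y_i)=\bar r_i+\hat Q_{h+1}(x)$ and $\hat Q_h(x)=\frac Ld\sum_i\hat Q_h(y_i)$. Hence $\hat Q_1(x)=(L+\dots+L^H)\frac1d\sum_i\bar r_i$. Given the counts, its variance is at least $L^{2H}d^{-2}\sum_iN_i^{-1}\ge L^{2H}/N$. ∎

## Appendix B: Analysis of Algorithms 1 and 2

### B.1 Regression

The matrix Chernoff bound (Tropp, 2012) applies to a sum $X$ of independent positive semidefinite $d\times d$ matrices of norm at most one. It states that $\Pr[\lambda_{\min}(X)\le m/2]\le de^{-m/8}$, where $m=\lambda_{\min}(\mathbb EX)$. So for $N\ge Cd\log(2d)$, we have $\hat\Lambda\succeq I/(2Kd)$ with probability $0.95$. From now on we condition on pairs $(s^i,a^i)$ with this property, and put $B=\sqrt{2Kd}$.

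An orthonormal basis $\psi_1,\dots,\psi_d$ of $\mathcal F$ satisfies $\sum_j\psi_j^2=\phi^\top\hat\Lambda^{-1}\phi\le B^2$ everywhere. Also, the norm of a least-squares fit is at most the root mean square of its labels. Consequently,
$$
\|f\|\le\|f\|_\infty\le B\|f\|\quad(f\in\mathcal F),\qquad
\big\|\hat T|_{\mathcal F}\big\|_{\mathrm F}^2\le\frac1N\sum_{i,j}\psi_j(\bar s^i,b)^2\le B^2. \tag{2}
$$

**Lemma B.1.** *Suppose the labels are independent and each lies in an interval of length $4$. With probability $1-\delta$, their fit is within $\sqrt{8d\log(2d/\delta)/N}$ of the fit of their means, in the norm $\|\cdot\|$.*

*Proof.* The $\psi_j$-coordinate of the difference is $\frac1N\sum_i\psi_j(s^i,a^i)X_i$, where the $X_i$ are the centered labels. By Hoeffding's inequality, its modulus exceeds $t$ with probability at most $2e^{-Nt^2/8}$. Take a union bound over $j$. ∎

### B.2 Bounded Approximate Orbits

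Consider bounded sequences $z=(z_k)_{k\in\mathbb Z}$ in a complex normed space that vanish for all sufficiently negative $k$. Real spaces are complexified, and one-sided sequences are extended by zero. Let $(\mathsf Sz)_k=z_{k+1}$. For $\rho>1$, let $|z|_\rho=\sup_k\rho^{-k}\|z_k\|$, which is finite.

**Lemma B.2.** *Let $\chi$ be a polynomial of degree at most $n$ with a coefficient of modulus at least one, and let $0<\omega\le1$. There is $\rho\in[1+\omega,1+2\omega]$ such that $|\chi(\mathsf S)z|_\rho\ge(\omega/20)^n|z|_\rho$ for all such $z$.*

*Proof.* Write $\chi(x)=c\prod_i(x-\nu_i)$. The condition on the coefficients gives $|c|\prod_i(1+|\nu_i|)\ge1$. Since $|\mathsf Sz|_\rho=\rho|z|_\rho$, the triangle inequality, applied to one factor at a time, gives
$$
|\chi(\mathsf S)z|_\rho\ \ge\ |c|\prod_i\big|\rho-|\nu_i|\big|\cdot|z|_\rho\ \ge\ \prod_i\frac{\big|\rho-|\nu_i|\big|}{1+|\nu_i|}\cdot|z|_\rho .
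$$
As $\rho\le3$, each root with $|\nu_i|\ge4$ contributes a factor of at least $1/5$.

Suppose $m$ roots remain. By Chebyshev's theorem, a monic real polynomial of degree $m$ attains modulus at least $(\omega/4)^m$ on every interval of length $\omega$. So for some admissible $\rho$, these roots together contribute at least $(\omega/20)^m$. ∎

**Lemma B.3.** *Let $D$ be an operator on a Euclidean space of dimension $n\le d$, with $\|D\|_{\mathrm F}\le B$, and let $0<\omega\le1$. Suppose $(z_k)_{k\ge0}$ is bounded, $\|z_0\|\le\zeta$, and $\|z_{k+1}-Dz_k\|\le\zeta(1+\omega)^k$ for all $k\ge0$. Then*
$$
\|z_k\|\le C^d\omega^{-n}(1+2\omega)^k\zeta .
$$

*Proof.* We may assume $n\ge1$. Let $\chi(x)=\det(xI-D)$ and $\operatorname{adj}(xI-D)=\sum_{j<n}A_jx^j$.

The operator norm of an adjugate is the product of the $n-1$ largest singular values of the matrix. For $|x|=1$, Weyl's inequality gives $\sigma_i(xI-D)\le1+\sigma_i(D)$. By the AM–GM and Cauchy–Schwarz inequalities,
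$$
\|\operatorname{adj}(xI-D)\|\le\prod_{i\le n}\big(1+\sigma_i(D)\big)\le\Big(1+\frac{\|D\|_{\mathrm F}}{\sqrt d}\Big)^d\le(1+\sqrt{2K})^d .
$$
By Cauchy's estimate, the same bound holds for every $\|A_j\|$.

Take $\rho$ from Lemma B.2 and put $v=(\mathsf S-D)z$. The hypotheses, together with $v_{-1}=z_0$, give $|v|_\rho\le3\zeta$. The adjugate identity gives $\chi(\mathsf S)z=\sum_{j<n}A_j\mathsf S^jv$. Hence
$$
(\omega/20)^n|z|_\rho\le|\chi(\mathsf S)z|_\rho\le3^{n+1}(1+\sqrt{2K})^d\zeta .
$$
Since $\rho\le1+2\omega$, the claim follows. ∎

### B.3 Proof of Theorem 5.2

Let $H>d$. We show that the true MDP is consistent, and then that any two consistent MDPs have nearly the same target $Q$-functions.

**The True MDP Is Consistent.** The unit ball of $(\mathcal F,\|\cdot\|_\infty)$ has a $1/N$-net of size $(3N)^d$. In the supremum norm, $G_h$ is $2$-Lipschitz and $\operatorname{med}$ is $1$-Lipschitz. So $\mathcal W$, whose members are bounded by $2$, has a $2/N$-net of size at most $2H(3N)^{2d}$.

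Apply Lemma B.1 to the rewards and to each function in this net. Passing from the net to $\mathcal W$ costs at most $4/N$. For large enough $C_0$, the true MDP is consistent with conditional probability $0.95$.

**Comparing Backups of One Decision Rule.** Fix two consistent MDPs, and mark the objects of the second with a prime. Let $U,U'$ be their subspaces from Lemma 5.1. For $f\in U$ we have $\Pi Tf=Tf$, and similarly for $U'$. Consistency therefore gives
$$
\|Tf-\hat Tf\|\le\beta\|f\|_\infty\quad(f\in U),\qquad \|T'f-\hat Tf\|\le\beta\|f\|_\infty\quad(f\in U'). \tag{3}
$$

**Lemma B.4.** *Suppose $f\in U$ and $f'\in U'$ have supremum norm at most one, and $\|f-f'\|\le2\beta$. Then for all $k<H$,*
$$
\|T^kf-T'^kf'\|_\infty\le\Gamma\beta,\qquad\text{where }\ \Gamma=C^dH(H/d)^{d/2}.
$$

*Proof.* By symmetry, assume $m=\dim U\le\dim U'$. Let $n=d-\dim U'$, so that $m+n\le d$.

The functions $f_k=T^kf$ lie in $U$ and have supremum norm at most one for *all* $k\ge0$. Decompose $f_k=y_k+z_k$, with $y_k\in U'$ and $z_k$ in the orthogonal complement of $U'$ in $\mathcal F$. Then $\|z_k\|\le1$, $\|y_k\|_\infty\le B$ and $\|z_0\|\le2\beta$. Applying (3) to $f_k$ and to $y_k$ gives
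$$
f_{k+1}=T'y_k+\hat Tz_k+\delta_k,\qquad \delta_k\in\mathcal F,\quad\|\delta_k\|\le2B\beta. \tag{4}
$$

Project (4) onto the complement of $U'$. Since $T'y_k\in U'$, we get $\|z_{k+1}-Dz_k\|\le2B\beta$, where $D$ is the compression of $\hat T$ to that complement. By (2), $\|D\|_{\mathrm F}\le B$. For each $k$, Lemma B.3 with $\omega=d/(d+k)$ now gives
$$
\|z_k\|\le C^d(1+k/d)^n\beta. \tag{5}
$$

We claim that
$$
\|z_k\|\le C^d(H/d)^{d/2}\beta\qquad(k<H). \tag{6}
$$
If $n\le d/2$, this follows from (5). Otherwise $m<d/2$, and we may assume $m\ge1$. The eigenvalues $\nu_1,\dots,\nu_m$ of $T|_U$ lie in the closed unit disc, because $T$ is nonexpansive in the supremum norm. Newton's interpolation formula and the Cayley–Hamilton theorem give
$$
T^k=\sum_{j<m}c_{k,j}\prod_{i=1}^j(T-\nu_i)\quad\text{on }U .
$$
Here $c_{k,j}$ is the divided difference of $x^k$ at $\nu_1,\dots,\nu_{j+1}$. It is the sum of the $\binom kj$ monomials of degree $k-j$ in these numbers, so $|c_{k,j}|\le\binom kj$. The coefficients of $\prod_{i\le j}(x-\nu_i)$ have total modulus at most $2^j$. Applying the identity to $f$ and projecting,
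$$
\|z_k\|\le2^d\sum_{j\le d/2}\binom Hj\max_{i<m}\|z_i\|\le2^d\Big(\frac{2eH}d\Big)^{d/2}\max_{i<m}\|z_i\| .
$$
By (5) the last maximum is at most $C^d\beta$. This proves (6).

Finally, (4) gives $f_{k+1}-T'f_k=\hat Tz_k-T'z_k+\delta_k$. By (2), this function has supremum norm at most $2B^2(\|z_k\|+\beta)$. Also $\|f-f'\|_\infty\le2B\beta$. Since $T'$ is nonexpansive, summing these errors and using (6) proves the lemma. ∎

**Comparing the Target $Q$-Functions.** Lemma B.4 concerns powers of a single operator. To handle a changing policy, or the maximum over actions, we give both MDPs the *same* correction to $b$.

Set $F_{H+1}=F'_{H+1}=0$ and $w_{H+1}=0$. For $h=H,\dots,1$, define
$$
F_h=r+TF_{h+1}+Pw_{h+1},\qquad F'_h=r'+T'F'_{h+1}+P'w_{h+1},
$$
$$
w_h=\operatorname{med}(G_hF_h,\,G_hF'_h).
$$
The median of three numbers lies between any two of them. This has three consequences.

1. The function $w_h$ vanishes wherever $F_h(s,\cdot)$ or $F'_h(s,\cdot)$ is constant. By Lemma 5.1 and induction, $F_h,Pw_h\in U$ and $F_h',P'w_h\in U'$.
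2. The number $F_h(s,b)+w_h(s)$ lies between $\min_aF_h(s,a)$ and $\max_aF_h(s,a)$, and likewise for $F'_h$. Hence $\|F_h\|_\infty,\|F'_h\|_\infty\le H$. By positive homogeneity, $w_h/H\in\mathcal W$.
3. Both $\|w_h-G_hF_h\|_\infty$ and $\|w_h-G_hF'_h\|_\infty$ are at most $2\|F_h-F'_h\|_\infty$.

By the first two facts and consistency, Lemma B.4 applies to $(r,r')$ and to each pair $\frac1{2H}(Pw_h,P'w_h)$. Unrolling the recursion gives
$$
F_h=\sum_{k=0}^{H-h}T^k(r+Pw_{h+k+1}),
$$
and the analogous formula for $F'_h$. Therefore $\|F_h-F_h'\|_\infty\le\Delta$, where $\Delta=3H^2\Gamma\beta$.

Let $Q_h$ denote $Q_h^\pi$ for evaluation, and the optimal $Q$-function for optimization. In either case
$$
Q_h=r+P\big[Q_{h+1}(\cdot,b)+G_{h+1}Q_{h+1}\big]\qquad(h<H),
$$
and this backup is nonexpansive. By the third fact, $F$ satisfies the same recursion with error at most $2\Delta$ per step, and $F_H=Q_H$. So $\|F_h-Q_h\|_\infty\le2H\Delta$, and likewise in the second MDP. Altogether,
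$$
\|Q_h-Q'_h\|_\infty\le5H\Delta=15H^3\Gamma\beta .
$$

A policy greedy for functions within $\delta$ of the optimal $Q$-functions is $2H\delta$-optimal. In both tasks the error is thus at most
$$
30H^4\Gamma\beta\le C^dH^5(H/d)^{d/2}\sqrt{\log(HN)/N}.
$$
For the stated sample size, $\log(HN)\le Cd\log(H/\varepsilon)$. The error is then at most $\varepsilon$, provided the constant in the theorem is large enough. The total failure probability is at most $0.1$.

**The Bound for Every Horizon.** Let $\hat Q_h=\hat r+\hat P\hat V_{h+1}$, with $\hat V_{H+1}=0$. Here $\hat V_h$ is $\hat Q_h(\cdot,\pi_h)$ for evaluation and $\max_a\hat Q_h(\cdot,a)$ for optimization. Apply Lemma B.1 to the labels $(r^i+V_{h+1}(\bar s^i))/H$, where $V_{h+1}$ is the corresponding true value function. Together with (2), this gives, with conditional probability $0.95$ and for all $h$,
$$
\|\hat Q_h-Q_h\|_\infty\le B\Big(O\big(H\sqrt{d\log(dH)/N}\big)+\|\hat Q_{h+1}-Q_{h+1}\|_\infty\Big).
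$$
The errors are therefore $O\big(H^2B^H\sqrt{d\log(dH)/N}\big)$, and the second bound follows. ∎

### B.4 Proof of Theorem 5.3

Let $g_k=T^kr$ for all $k\ge0$. Then $\|g_k\|_\infty\le1$ and $V^\pi=\sum_{k<H}g_k(s_1,b)$. We first show that approximate realizability extends past the horizon.

For $k\le d$, the function $g_k=Q^\pi_{H-k}-Q^\pi_{H-k+1}$ is within $2\eta$ of a member of $\mathcal F$. These $d+1$ members are linearly dependent. So some polynomial $\chi$ of degree at most $d$, whose largest coefficient has modulus one, satisfies $\|\chi(T)r\|_\infty\le2(d+1)\eta$. As $T$ is nonexpansive, the same bound holds for $\chi(T)g_k$ for every $k$.

Put $z_k=g_k-\Pi g_k$, which is a bounded sequence. By (2), $\|g-\Pi g\|_\infty$ is at most $1+B$ times the supremum distance from $g$ to $\mathcal F$. The term $(\chi(\mathsf S)z)_k$ takes one of three forms:

- for $k\ge0$, it equals $(I-\Pi)\chi(T)g_k$;
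- for $-d\le k<0$, it is a combination of $z_0,\dots,z_{d-1}$ with coefficients of modulus at most one;
- for $k<-d$, it is zero.

In every case its supremum norm is at most $2(d+1)(1+B)\eta$. Lemma B.2, with $\omega/2$ in place of $\omega$, then gives
$$
\|z_k\|_\infty\le(C/\omega)^d(1+\omega)^k\eta\qquad(k\ge0).
$$

Next let $f_k^*=\Pi g_k$. Then $\|f^*_k\|\le1$, and
$$
f^*_{k+1}-\hat Tf_k^*=(\Pi Tg_k-\hat Tg_k)+\hat Tz_k,\qquad \|\hat Tz_k\|\le\|z_k\|_\infty .
$$
Apply Lemma B.1 to the rewards and to $g_0,\dots,g_{J-1}$, noting that $J=O(H\log N)$. With conditional probability $0.95$, the sequence $f^*$ is feasible for Algorithm 2 with
$$
\zeta^*=C\sqrt{d\log(HN)/N}+(C/\omega)^d\eta .
$$

Let $f$ be the minimizer. Set $v_k=f_k-f_k^*$ for $k\le J$, and $v_k=0$ afterwards. Then $\|v_0\|\le2\zeta^*$, and $\|v_{k+1}-\hat Tv_k\|\le2\zeta^*(1+\omega)^k$ for $k\ne J$. At $k=J$ this residual is at most $2B\le(2B/N)(1+\omega)^J$.

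Lemma B.3 therefore applies with $D=\hat T|_{\mathcal F}$ and $\zeta=2\zeta^*+2B/N$. Since $(1+2\omega)^H\le e^{2d}$, it gives $\|v_k\|\le(CH/d)^d\zeta$ for $k<H$. Finally,
$$
|\hat V-V^\pi|\le\sum_{k<H}\big(B\|v_k\|+\|z_k\|_\infty\big),
$$
and substituting the bounds on $v_k$ and $z_k$ proves the theorem. ∎
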